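# A sharp budget threshold for the grey wolf optimizer on separable multimodal functions with a convex trend

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many iterations the grey wolf optimizer (GWO), with moving leaders, a fixed population and clipping at the bounds, needs to approach the global minimum of a class of multimodal functions in high dimension. The objective is a sum of $D$ independent and identically distributed smooth functions of one variable on a box $[l,u]^D$ with $l>0$. The components have no plateaus, rise high enough at both bounds, and have a convex, valley-shaped mean. The randomly shifted Rastrigin function on a wide box is an example. For the standard schedule there is a sharp threshold at $D^{3/2}$ iterations. With at most $D^{3/2-\delta}$ iterations, the output is asymptotically no better than the best point chosen without seeing the instance. With any polynomial budget of at least $D^{3/2+\delta}$ iterations, the error per dimension tends to zero in probability. For the schedule $a=2(1-t/T)^r$ the threshold is $D^{1+1/(2r)}$. The convexity of the mean cannot be dropped: there is a double-well function on which the leaders do not move at all for an exponentially long time.

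## 1. Introduction

The grey wolf optimizer [1] is a widely used meta-heuristic for continuous optimization. It samples around the mean of three leaders, with a step size that decreases to zero. The usual argument for it is that this mechanism avoids local optima at an affordable cost. Benchmark evidence is hard to interpret, because the GWO favours optima at the origin [2].

Wang and Shi [3] studied global convergence under the stagnation assumption, which freezes the leaders, by means of the criteria of Solis and Wets [4]. In their experiments the cost of the frozen algorithm grows very quickly with the dimension, and the original algorithm is much faster. They left the analysis of the original algorithm open. The criteria of [4] cannot explain such a difference, since pure random search also satisfies them. What is needed is a bound on the cost as a function of the dimension.

Several neighbouring results are known. Evolution strategies on the Rastrigin function have been analysed through approximate progress rates, which predict global convergence for populations that grow with the dimension [5-6]. Whitelam [7] describes elitist search with small mutations by a Langevin equation. Closest to our mechanism, Bonilla, Padilla and Ritort [8] found that zero-temperature Monte Carlo on a quadratic function develops an effective temperature. Jourdain, Lelièvre and Miasojedow [9] proved a mean-field limit for the random walk Metropolis algorithm whose coefficients, like ours, depend on the mean squared gradient and the mean curvature. We also borrow the critical depth of Hajek [10] and the entropy method for simulated annealing [11]. To our knowledge, no bound polynomial in the dimension has been proved for the GWO on shifted multimodal functions.

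In this paper such a bound is proved, and its exponent is shown to be exact. The setting is a random separable function with a convex trend and high walls, on a box in the positive orthant. Accuracy is measured by the error per dimension. We show that the GWO learns essentially nothing about the instance until its step size is about $D^{-1/2}$. It then performs a form of simulated annealing, in which single coordinates cross barriers although no leader ever gets worse.

The paper is organized as follows. Section 2 summarizes the algorithm. Section 3 states the assumptions and three propositions. Section 4 carries out the analysis through eight lemmas. Section 5 gives an example and discussions, and section 6 concludes. The remaining proofs are in the Appendix.

## 2. A summary of the GWO

The feasible region is $[l,u]^D$, and $\Pi$ clips each coordinate to $[l,u]$. The $N\ge3$ initial agents $\mathbf x_i(1)$ are independent and uniform, and the best three are the leaders $\mathbf p_1,\mathbf p_2,\mathbf p_3$. In iteration $t=1,\dots,T-1$, each agent moves to a *sample*

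$$\mathbf x_i(t+1)=\Pi(\mathbf m+\zeta),\qquad \mathbf m=\frac13\sum_{k=1}^3\mathbf p_k,\qquad \zeta_j=\frac13\sum_{k=1}^3A_{kj}\,|C_{kj}p_{kj}-x_{ij}(t)|.\tag{2.1}$$

Here $A_{kj}\sim U[-a,a]$ and $C_{kj}\sim U[0,2]$ are drawn afresh for each sample, and $a=2(1-t/T)^r$ with $r>0$. The standard schedule is $r=1$. The leaders at the start of an iteration are the *parents* of its samples.

The $N$ samples are examined in turn. A sample is *accepted* if it is strictly better than the current worst leader. It then replaces a leader of larger value, and the leaders are ranked again. The replaced leader may be the best one of larger value, as in Eqs. (2.3)-(2.5) of [3], or the worst one. All results hold for both rules.

Given the past, the $\zeta_j$ are independent and symmetric, and

$$|\zeta_j|\le2ua,\qquad \mathbb E\zeta_j^2=\frac{a^2}{27}\sum_{k=1}^3\Big[\frac{p_{kj}^2}3+(p_{kj}-x_{ij})^2\Big].\tag{2.2}$$

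Table I Nomenclature

| Variable | Meaning |
|---|---|
| $L$, $\sigma^2$, $K$ | $\ln D$, $a^2/27$, $\sigma^2D$ |
| $\bar Y$ | Mean of a function $Y$ over the three parents |
| $S$, $f_3$ | Sum and maximum of the current leader values |
| $R$, $R_\infty$ | Diameter of the leaders in the Euclidean and maximum norms |
| $M$, $V$ | Conditional mean and variance of $f$ at a sample |
| $\kappa$ | Clipping correction $\mathbf x-\mathbf m-\zeta$ of a sample $\mathbf x$ |
| $c,C$ | Positive constants independent of $D$ |
| $\tilde O(\cdot)$ | A bound up to a power of $L$ |

"With high probability" (w.h.p.) means with probability tending to 1 as $D\to\infty$.

## 3. Mathematical modelling of the budget of the GWO

### 3.1 Problem formulation

Let $0<l<u$, and let $\nu$ be a probability measure on a compact metric space $Z$. Let $\phi_z(x)$ and its first three $x$-derivatives be continuous on $Z\times[l,u]$, with $\min_x\phi_z(x)=0$. The problem is

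$$\min f(\mathbf x)=\sum_{j=1}^D\phi_{z_j}(x_j),\tag{3.1}$$

where the $z_j$ are independent with law $\nu$ and independent of the algorithm. The minimum value is 0. We call $F(x)=\int\phi_z(x)\,d\nu$ the *trend*. The assumptions are as follows.

**(A1) No plateaus.** For each $z$, the zeros of $\phi_z'$ form a null set. No point $x$ is a zero of $\phi_z'$ for $\nu$-almost all $z$.

**(A2) High walls.** For each $z$, $\phi_z'(l)<0<\phi_z'(u)$. For each zero $x^*$ of $\phi_z$, we have $\phi_z<\phi_z(l)$ on $(l,x^*]$ and $\phi_z<\phi_z(u)$ on $[x^*,u)$. Moreover,

$$d^*:=\sup_{z,x,x^*}\Big(\max_{[x,x^*]}\phi_z-\phi_z(x)\Big)<W:=\min_z\min\{\phi_z(l),\phi_z(u)\},$$

where $[x,x^*]$ is the interval between the two points.

**(A3) Convex trend.** $F''>0$, and both $F(l)$ and $F(u)$ exceed the mean of $F$ over $[l,u]$.

The components themselves may have any number of wells. By (A1) and (A2), $\min F>0$. The number $D\min F$ is the smallest expected value of a point chosen without seeing the instance.

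### 3.2 The threshold

The GWO faces two obstacles on this problem.

(1) If the leaders occupy different wells, their mean may lie on a ridge in many coordinates. Then almost no sample is accepted, whatever the step size.

(2) The leaders never get worse and the step size tends to zero. Each coordinate might therefore freeze in the well where it happens to be.

Both are overcome once the budget passes a threshold. In the following, $N$, $r$, the box, $\phi$, $\nu$ and $\delta>0$ are fixed, and $D\to\infty$.

**Proposition 1**

Assume (A1)-(A3) and $T\le D^{1+\frac1{2r}-\delta}$. For every $\varepsilon>0$, w.h.p. $f(\mathbf p_1(T))\ge(\min F-\varepsilon)D$.

**Proposition 2**

Assume (A1)-(A3) and $T\ge D^{1+\frac1{2r}+\delta}$, with $T$ bounded by a polynomial in $D$. For every $\varepsilon>0$, w.h.p. $f(\mathbf p_1(T))\le\varepsilon D$.

Without a convex trend, the first obstacle can stop the algorithm completely.

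**Proposition 3**

On every such box there is a problem (3.1) satisfying all assumptions except $F''>0$ for which, with probability at least $1-CTe^{-cD}$, no sample is ever accepted. On this event $f(\mathbf p_1(T))\ge cD$.

## 4. Global convergence analysis of the GWO with moving leaders

Throughout this section (A1)-(A3) hold and $T$ is polynomially bounded. A point $\mathbf x$ is described by the measure $\mu_{\mathbf x}=D^{-1}\sum_j\delta_{(z_j,x_j)}$. Writing $\mu(\cdot)$ for an integral, put

$$E(\mu)=\mu(\phi),\quad\Gamma(\mu)=\mu(x^2\phi'^2),\quad\Lambda(\mu)=\mu(x^2\phi''),\quad\Gamma_0=\frac12\min_x\int x^2\phi_z'(x)^2d\nu>0.$$

A small value of $\Gamma$ means that most coordinates have settled near critical points. We show that $\Gamma$ must become small, and that it cannot do so before $E$ does.

### 4.1 Averaging and selection

Starting from any iteration, a *round* ends with the first iteration by whose end all three of its initial leaders have been replaced. Then the next round begins.

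**Lemma 1**

Let $Y$ be a real function on leaders and samples, with $|Y(\mathbf x)-\bar Y|\le e$ for all samples accepted in a round. Suppose its values on the initial leaders lie in $[\alpha,\alpha+\Delta]$. Then its values on these samples lie in $[\alpha-3e,\alpha+\Delta+3e]$ and differ by at most $\frac23\Delta+6e$. If the bound $e$ holds in all rounds, then after $n$ complete rounds the values on the three leaders always differ by at most $(2/3)^n\Delta+24e$.

By taking linear functionals, the lemma also applies to vectors in any norm.

Fix $\gamma\in(0,\Gamma_0)$, on which constants may depend. An iteration is *admissible* if $K\ge L^{3/4}$ and $\Gamma(\mu_{\mathbf m})\ge\gamma$ hold at it and at all previous iterations. *Epoch* $n\ge0$ consists of the iterations with $1.02^n\le K/L^{3/4}<1.02^{n+1}$. There are $O(L)$ epochs, and epoch 0 comes last.

Let $\vartheta(x)=\pi\ln(x/l)/\ln(u/l)$. The *test functions* are $\chi(z)\cos n\vartheta(x)$, where $n\ge0$ and $\chi$ runs through a countable dense subset of $C(Z)$. Their $x$-derivatives vanish at $l$ and $u$. We enumerate them and scale each to have $C^3$ norm in $x$ at most 1. For a sample, put $X_\psi=\sum_j\psi'(z_j,m_j)\zeta_j$ and $\omega=L^{1/4}\sqrt K$. The sample is *regular* if, for the first $\lfloor L\rfloor$ test functions,

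$$\min\{M,f_3\}-\omega\le f(\mathbf x)\le M+\omega,\qquad\Big|X_\psi-\frac{\operatorname{Cov}(X_\psi,f(\mathbf x))}V\,(f(\mathbf x)-M)\Big|\le\omega.\tag{4.1}$$

Here $f_3$ is taken just before the sample is examined, and the covariance is conditional on the past.

**Lemma 2**

W.h.p. the following hold for the admissible iterations.

(1) Suppose that $K\ge K'$ on an interval of iterations and that $S$ decreases by $\Delta$ there. The number of acceptances in it, and the sum of the conditional acceptance probabilities, are at most $CL^2(1+\Delta/\sqrt{K'})$.

(2) Under the budget of proposition 2, each wholly admissible epoch with $a\le1$ contains an iteration whose first sample has $M-f_3\ge c_0\sqrt{KL}$, for a constant $c_0>0$. Such an iteration is called *stagnant*.

(3) At most $De^{-c\sqrt L}$ accepted samples are not regular.

### 4.2 The early stage

An iteration is *early* if at most $DL^{-20}$ samples were accepted before it. Each acceptance carries only $O(L)$ bits of information about the instance, so at early iterations the algorithm sees only the trend.

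**Lemma 3**

W.h.p., at every early iteration, including $t=T$ if it is early,

$$\Big|f(\mathbf p_k)-\sum_jF(p_{kj})\Big|\le CDL^{-9},\qquad\Gamma(\mu_{\mathbf m})\ge\Gamma_0,\tag{4.2}$$

$$\bar f-f(\mathbf m)\ge cR^2-C\sqrt D\,L^{-9}RR_\infty.\tag{4.3}$$

Moreover, only $O(DL^{-23})$ samples are accepted while $K\ge L^{50}$.

This gives proposition 1. For the rest of the section we assume the budget of proposition 2. The next lemma removes the first obstacle of section 3.2: the leaders gather in every coordinate.

**Lemma 4**

W.h.p., every early stagnant iteration with $L^{3/4}\le K\le L^{51}$ has $R_\infty=\tilde O(D^{-1/2})$ and $K\ge cL$.

### 4.3 The late stage

By lemmas 2 and 3 there is an early stagnant iteration with $L^{50}\le K\le2L^{50}$. Let $t_0$ be the next iteration, and count rounds from $t_0$. By lemmas 1 and 4, from $t_0$ on the leaders, agents and samples of each iteration are within $\tilde O(D^{-1/2})$ of each other in every coordinate. An iteration is *late* if at least $D^{0.97}$ rounds were completed before it. The early and late stages overlap.

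**Lemma 5**

W.h.p. there are numbers $h=h(t)\le\sigma^2$ with $|h|=\tilde O(1/D)$ such that the following hold for $t\ge t_0$, as long as $K\ge L^{3/4}$.

(1) The iterations of the first $2D^{0.97}$ rounds are early.

(2) If at least $L^2$ complete rounds lie between the start of the preceding epoch and $t$, then $h\ge\sigma^2/4$.

(3) At a late iteration, only $O(D^{39/40})$ coordinates of $\mathbf m$ are within $2ua$ of a bound. For each sample and each of the first $\lfloor L\rfloor$ test functions,

$$D\big(\mu_{\mathbf x}(\psi)-\overline{\mu(\psi)}\big)=X_\psi+\tfrac12hD\,\mu_{\mathbf m}(x^2\psi'')+o(1),\tag{4.4}$$

$$M-\bar f\le\tfrac12hD\,\Lambda(\mu_{\mathbf m})+o(1).\tag{4.5}$$

The number $h$ is the variance added by the noise minus the variance removed by averaging the leaders.

**Lemma 6**

W.h.p. some iteration with $K\ge L^{3/4}$ has $\Gamma(\mu_{\mathbf m})<\gamma$.

We next describe how this iteration is reached. An *annealing curve* is a weakly continuous family of probability measures $\mu_s$ on $Z\times[l,u]$, with first marginal $\nu$ and non-increasing $E(\mu_s)$, such that

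$$\frac d{ds}\mu_s(\psi)=\frac12\mu_s\big(x^2\psi''-\beta(s)x^2\phi'\psi'\big),\qquad\beta(s)\Gamma(\mu_s)\le\Lambda(\mu_s)^+.\tag{4.6}$$

Here $\beta\ge0$ is bounded and measurable. The equation holds in integrated form for all test functions, and the inequality holds for almost all $s$. Thus each coordinate follows a reflected Langevin diffusion at inverse temperature $\beta$, and the inequality limits how cold it can be.

**Lemma 7**

Let $\varepsilon>0$. Suppose that $\mathbb P\{f(\mathbf p_1(T))>\varepsilon D\}$ does not tend to 0. Then there is an annealing curve on $[-s_*,0]$, or on $(-\infty,0]$, with $E\ge\varepsilon$ throughout and $\Gamma(\mu_0)\le\gamma$. In the first case, $\Gamma(\mu_{-s_*})\ge\Gamma_0$.

### 4.4 Annealing curves do not freeze

The last lemma removes the second obstacle. It is a deterministic statement about Eq. (4.6).

**Lemma 8**

For every $\varepsilon>0$ there is $\gamma\in(0,\Gamma_0)$ for which no annealing curve has the properties in lemma 7.

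Given $\varepsilon$, choose $\gamma$ by lemma 8. Then lemma 7 shows that $\mathbb P\{f(\mathbf p_1(T))>\varepsilon D\}\to0$. This proves proposition 2.

## 5. An example and discussions

### 5.1 The shifted Rastrigin function

Take the box $[1,201]^D$, shifts $z_j\sim U[41,161]$, and

$$\phi_z(x)=(x-z)^2+10-10\cos2\pi(x-z).$$

The objective has at least $63^D$ local minima. Analyticity gives (A1). Each component increases with $|x-z|$ for $|x-z|\ge32$ and is at most 1044 elsewhere. Since $d^*\le20$ and $W\ge1600$, (A2) holds. The trend is $F(x)=(x-101)^2+1210$, which gives (A3).

With the standard schedule and $T=D^{1.49}$, the error per dimension is therefore at least $1210-o(1)$ w.h.p. With $T=D^{1.51}$ it tends to 0 in probability, so all but $o(D)$ coordinates end in their global wells.

### 5.2 Discussions

Suppose that the initial leaders are frozen. For each of the finitely many choices of these leaders, the samples are independent of the instance. By Hoeffding's inequality, $e^{cD}$ iterations are then needed to get below $(\min F-\varepsilon)D$. On our class, moving leaders thus reduce an exponential cost to a polynomial one, in line with the experiments of [3]. Proposition 3 shows that this advantage is not universal, since there the stagnation assumption is literally true.

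The phase $a>1$ is usually credited with global exploration. By lemma 3, on our class it achieves nothing beyond the trend. The global search takes place when $a=\tilde O(D^{-1/2})$, a range in which the standard schedule spends only a fraction $\tilde O(D^{-1/2})$ of its budget. A large exponent $r$ brings the threshold close to linear in $D$.

## 6. Conclusion

For random separable functions satisfying (A1)-(A3) on a positive box, the GWO passes from essentially no use of the instance to vanishing error per dimension at $T=D^{1+1/(2r)}$. No stagnation assumption is used.

The result has limitations. It gives an error $o(D)$, without a rate, and does not assert that every coordinate reaches its global well. Non-separable functions are not covered. The condition $l>0$ can always be arranged by translating the variables, but this changes the behaviour of the GWO, and nothing is claimed for boxes containing the origin.

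## Appendix

A sum of conditionally independent terms with ranges of length $b_j$ is within $L(\sum b_j^2)^{1/2}$ of its conditional mean, except with probability $2e^{-2L^2}$. In particular, $|\langle\mathbf v,\zeta\rangle|\le CaL\|\mathbf v\|$ for a vector $\mathbf v$ determined before the sample is drawn. Only polynomially many such *Hoeffding bounds* are used, so we assume that they all hold.

If $\kappa_j\ne0$, then $m_j$ is within $|\zeta_j|$ of a bound. Taylor's formula and (A2) therefore give, for every sample,

$$f(\mathbf x)\le f(\mathbf m)+\langle\nabla f(\mathbf m),\zeta\rangle-c\|\kappa\|_1+CK,\qquad M\le f(\mathbf m)+CK.\tag{A.1}$$

### Proof of proposition 1

At most $1+\tilde O(TD^{-1/(2r)})$ iterations have $K<L^{50}$. By the last statement of lemma 3, $t=T$ is early. Now apply Eq. (4.2). □

### Proof of proposition 3

Put $y=(x-l)/(u-l)$. Let $z=\pm\eta$ with equal probabilities, and

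$$\phi_z=y(1-y)+e^{-y/\eta}+e^{-(1-y)/\eta}+zy-c_z,$$

where $c_z$ makes the minimum 0. In this proof $o(1)$ refers to $\eta\to0$. Each component is an analytic double well, with ends of height $1+o(1)$, a central maximum $\frac14+o(1)$ and mean $\frac16+o(1)$. The two components have no common critical point. Hence all assumptions except $F''>0$ hold for small $\eta$.

We have $\phi_z\ge\chi-o(1)$, where $\chi(y)=y(1-y)+\frac12\mathbf 1_{\{0,1\}}(y)$. For $m\in[0,1]$, put $d=\min\{m,1-m\}$ and $G(m)=m(1-m)-d^2/3$. If $y$ is uniform on $[m-\rho,m+\rho]$ and then clipped, then $\mathbb E\chi(y)\ge G(m)$. For $\rho\le d$ this is a direct calculation. For $\rho>d$, at least half of the mass outside $[m-d,m+d]$ is clipped, so $\chi$ has conditional mean at least $\frac14\ge G(m)$ on that part.

Given the $C_{kj}$, the noise $\zeta_j$ is a sum of independent centred uniform variables. It is therefore symmetric and unimodal, and hence a mixture of centred uniform laws. So $M\ge\sum_jG(m_j)-o(1)D$, with $m_j$ expressed in the variable $y$.

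For the mean $m$ of three uniform variables, $\operatorname{Var}m=\frac1{36}$ and $\mathbb E|m-\frac12|=\frac{13}{96}$. This gives $\mathbb EG(m)=\frac16+\frac7{864}$. Fix a small $\eta$ and apply Hoeffding's inequality to all initial agents and all their triples. Except with probability $Ce^{-cD}$, the initial leaders have values at least $cD$, and $M\ge f_3+cD$ as long as they are unchanged. Each sample is then accepted with probability at most $e^{-cD}$. □

### Proof of lemma 1

Some initial leader $\mathbf p$ is a parent of every sample of the round. Induction over the accepted samples gives

$$\tfrac23(\alpha-Y(\mathbf p))-3e\le Y(\mathbf x)-Y(\mathbf p)\le\tfrac23(\alpha+\Delta-Y(\mathbf p))+3e.$$

This proves the claims for one round. Iterating gives the range $(2/3)^n\Delta+18e$ at the end of round $n$, and an incomplete round adds at most $6e$. □

### Proof of lemma 2

We first show that $cK\le V\le CK$. The upper bound follows from Eq. (2.2). The same equation and symmetry show that each of $\zeta_j\ge ca$ and $\zeta_j\le-ca$ has probability at least $c$. Hence

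$$\operatorname{Var}x_j\ge ca^2.\tag{A.2}$$

By Taylor's formula, $V\ge ca^2D\Gamma(\mu_{\mathbf m})-Ca^4D$. This suffices when $a$ is below a small constant $a_0$. For $a\ge a_0$, the variance of $\phi_{z_j}(x_j)$ is continuous on a compact parameter set. It is positive by (A1), because the support of $x_j$ contains an interval. So it is bounded below.

We use Cramér's theorem for bounded summands [12]. If independent centred variables $Y_j$ have total variance $V$ and $|Y_j|\le\lambda\sqrt V$, then

$$\mathbb P\Big\{\sum Y_j<-y\sqrt V\Big\}=\Phi(-y)\big(1+O(\lambda(1+|y|)^3)\big)\quad\text{for }|y|\le c\lambda^{-1/3},\tag{A.3}$$

where $\Phi$ is the normal distribution function. This applies to $Y=f(\mathbf x)-M$ with $\lambda=O(D^{-1/2})$.

We also use a counting fact. For adapted events with conditional probabilities $q_i$, w.h.p. on every interval the number of events and $\sum q_i$ are each at most twice the other plus $2L^2$. This follows from the supermartingales $\exp(\theta\sum\mathbf 1_i-(e^\theta-1)\sum q_i)$ with $\theta=\pm1$, and a union bound.

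Let $q$ be the acceptance probability and $y=(M-f_3)/\sqrt V$. Samples with $y>L$ contribute $o(1)$ to all sums of probabilities below, so assume $y\le L$.

(1) For a leader value $f_k$, the probability that $f(\mathbf x)\in(f_k-\sqrt V/L^2,f_k)$ is $o(q)$. If $|M-f_k|\le2L\sqrt V$, this follows from Eq. (A.3). Otherwise the probability is at most $2\Phi(1-2L)=o(q)$. Hence, with probability at least $q/2$, the sample lowers $S$ by at least $\sqrt V/L^2$. There are at most $CL^2\Delta/\sqrt{K'}$ such events in the interval. Apply the counting fact twice.

(2) Since $S=O(D)$, the sum of all $q$ is $O(DL^2)$. The epoch has at least $cTD^{-1/(2r)}\ge cD^{1+\delta}$ iterations. Some first sample therefore has $q\le D^{-\delta/2}$, and Eq. (A.3) gives $y\ge c\sqrt L$.

(3) Let $U$ be the expression inside the absolute value in Eq. (4.1). It is uncorrelated with $Y$ and has variance $O(K)$. For $|\theta_1|,|\theta_2|\le2L$, a third-order expansion in each coordinate gives

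$$\ln\mathbb E\exp\big(\theta_1Y/\sqrt V+\theta_2U/\sqrt K\big)\le\theta_1^2/2+C\theta_2^2+1.$$

By Chernoff's bound, acceptance together with the failure of any one inequality in Eq. (4.1) has probability at most $C\exp(-(y^+)^2/2-c\sqrt L)$. For $f(\mathbf x)>M+\omega$, note that acceptance forces $y<0$. Also $q\ge cL^{-1}e^{-(y^+)^2/2}$. An irregular acceptance thus has probability at most $CL^2e^{-c\sqrt L}q$. Sum this and apply the counting fact. □

### Proof of lemma 3

The *record* of a run lists the initial leaders and, for each acceptance, the iteration, the agent, the replaced leader and the new ranking. Fix the initial positions and all $A_{kj},C_{kj}$. A record then determines all positions, without reference to the $z_j$. There are $\exp(O(DL^{-19}))$ records with at most $DL^{-20}$ acceptances.

For each such record and each time, apply Hoeffding's inequality in the $z_j$, with deviation $\sqrt DL^{-9}(\sum b_j^2)^{1/2}$. The failure probability $2e^{-2DL^{-18}}$ allows a union bound. The terms $\phi_{z_j}(p_{kj})$ and $m_j^2\phi_{z_j}'(m_j)^2$ give Eq. (4.2).

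Put $d_j=\max_k|p_{kj}-m_j|$. The term $\frac13\sum_k\phi_{z_j}(p_{kj})-\phi_{z_j}(m_j)$ has size at most $Cd_j^2$, and by (A3) its mean is at least $cd_j^2$. This gives Eq. (4.3).

Early iterations with $K\ge L^{3/4}$ are admissible by Eq. (4.2). By lemma 2(1), those with $K\ge L^{50}$ contain $O(DL^{-23})$ acceptances. By induction, all iterations with $K\ge L^{50}$ are early. □

### Proof of lemma 4

At a stagnant iteration $\bar f\le M$, so Eq. (A.1) gives $\bar f-f(\mathbf m)\le CK$. If it is early, Eq. (4.3) and $R_\infty\le C$ give

$$R\le C\sqrt D\,(a+L^{-9}).$$

To go further, we must show that the differences between leaders are spread over many coordinates.

*Step 1.* Choose stagnant iterations $t_1$ and $t_2$ at which $a$ has order $L^{-3}$ and $L^{-4}$. By lemma 1, $R=O(\sqrt DL^{-3})$ from $t_1$ on. By Eq. (A.2) and the Hoeffding bounds, any two points drawn before $t_1$ are at distance at least $c\sqrt DL^{-3}$. Since $R(t_2)=O(\sqrt DL^{-4})$, from $t_2$ on at most one leader was drawn before $t_1$.

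At an early iteration, Eq. (4.2) and the monotonicity of $f(\mathbf p_1)$ show that $D^{-1}\sum_jF(p_{1j})$ is at most the mean of $F$ plus $o(1)$. Combine this with (A3) and $R=o(\sqrt D)$. At every early $t'\ge t_1$, the set $J(t')$ of coordinates in which all three leaders are at distance at least $c$ from the bounds then has size at least $cD$.

*Step 2.* Let $t$ be the iteration in the lemma, and let $\mathbf d$ be a difference of two of its leaders. Write each accepted sample as the mean of its parents plus $\xi(\mathbf x)=\zeta+\kappa$. Expanding back to $t'\le t$ gives

$$\mathbf d=\sum_k\alpha_k(t')\mathbf p_k(t')+\sum_{\mathbf x\text{ accepted in }[t',t)}c_{\mathbf x}\xi(\mathbf x).\tag{A.4}$$

Here $\sum\alpha_k=0$, $|\alpha_k|\le1$, and $c_{\mathbf x}$ does not depend on $t'$. Lemma 1, applied to the same recursion with increments $\pm1$, gives $\sum|c_{\mathbf x}|\le24$. We claim that a sample accepted at $t'\ge t_1$ satisfies

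$$|c_{\mathbf x}|\,a(t')\le\varrho:=C(R(t)+L)/\sqrt D.\tag{A.5}$$

If $L^2$ rounds fit between $t'$ and $t$, then lemma 1 gives $|c_{\mathbf x}|\le C(2/3)^{L^2}$, which suffices. Otherwise, lemma 1 keeps each coordinate within $O(1/L)$ of the range of the leaders at $t'$. So no coordinate in $J(t')$ is clipped during $[t',t)$.

In this case let $\mathbf v$ be the restriction of $\zeta(\mathbf x)$ to $J(t')$, and put $a=a(t')$. The Hoeffding bounds give

$$ca^2D\le\|\mathbf v\|^2\le Ca^2D,\qquad|\langle\mathbf v,\mathbf p_k(t')\rangle|+|\langle\mathbf v,\xi(\mathbf x')\rangle|\le CaL\sqrt D$$

for every other $\mathbf x'$ in Eq. (A.4). The inner product of Eq. (A.4) with $\mathbf v$ now gives Eq. (A.5).

*Step 3.* Let $t_2\le t'\le t$. For the youngest leader at $t'$, the coefficient $c_{\mathbf x}$ equals its $\alpha_k(t')$. For the second youngest, the two coefficients differ by at most the modulus of the former. Both leaders were drawn at or after $t_1$, and $\sum\alpha_k=0$. Hence $|\alpha_k(t')|\le C\varrho/a(t')$ for all $k$.

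Apply Eq. (A.4) at $t_2$. Its first sum has maximum norm $O(\varrho L^4)$. Split its second sum by epochs. A piece $[t',t'')$ contributes $\sum_k\alpha_k(t'')\mathbf Y_k$, where $\mathbf Y$ solves the averaging recursion from zero with the increments $\xi$ of that piece. By lemma 1 the $\mathbf Y_k$ differ by $O(a(t'))$ in each coordinate. Each piece therefore contributes $O(\varrho)$, and $R_\infty\le C\varrho L^4$.

Eq. (4.3) now gives

$$CK\ge\bar f-f(\mathbf m)\ge cR^2-CL^{-5}R(R+L)\ge\tfrac c2R^2-1.$$

Thus $R\le C\sqrt K$ and $R_\infty=\tilde O(D^{-1/2})$. With Eq. (A.1), we also get $c_0\sqrt{KL}\le M-\bar f\le CK+1$, so $K\ge cL$. □

### Proof of lemma 5

Write $\Psi(\mathbf x)=D\mu_{\mathbf x}(\psi)$. If $\psi'$ vanishes at the bounds, Taylor's formula and the Hoeffding bounds give, after $t_0$,

$$|\Psi(\mathbf x)-\bar\Psi|=\tilde O(\|\psi\|_{C^2}).\tag{A.6}$$

*Part (1).* Modify $\phi$ within $\eta=D^{-0.015}$ of the bounds to obtain such a $\psi$, with $|\psi-\phi|\le C\eta$ and $\|\psi\|_{C^2}\le C/\eta$. By lemma 1, in $2D^{0.97}$ rounds $S$ decreases by $\tilde O(\eta D+D^{0.97}/\eta)=\tilde O(D^{0.985})$. Lemma 2(1) and the induction used in lemma 3 show that these iterations are early.

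*Part (2).* Attach to the leaders at $t_0$ the vector $v=0$ in a Hilbert space. Attach to each accepted sample the vector $v(\mathbf x)=\bar v+\sigma e_{\mathbf x}$, where the $e_{\mathbf x}$ are orthonormal. Define

$$h=\sigma^2-\tfrac13\sum_k|v(\mathbf p_k)-\bar v|^2.$$

For any quadratic form $Q$, with $Q_{kk'}=Q(\mathbf p_k-\mathbf p_{k'})$,

$$Q(\mathbf m-\mathbf p_1)=\frac{2Q_{12}+2Q_{13}-Q_{23}}9,\qquad\frac13\sum_kQ(\mathbf p_k-\mathbf m)=\frac{Q_{12}+Q_{13}+Q_{23}}9.\tag{A.7}$$

Let $\Delta$ be the largest squared distance between the vectors of the leaders. A new pair of leaders consists of a sample and a parent, or of two samples of one iteration. Its squared distance is at most $\sigma^2+\frac49\Delta$ in the first case and equals $2\sigma^2$ in the second.

While $\sigma\le\sigma_1$, the excess $(\Delta-2\sigma_1^2)^+$ therefore never increases, and each round multiplies it by at most $\frac49$. So $|h|=\tilde O(1/D)$. Under the hypothesis of (2),

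$$h\ge\sigma^2-\Delta/3\ge\big(1-\tfrac23\cdot1.02^2-o(1)\big)\sigma^2\ge\sigma^2/4.$$

*Part (3), expansion.* Consider a sample at least $L^2$ rounds after $t_0$, and go back $\lceil L^2\rceil$ complete rounds to an iteration $t'$. All points since then are within $\tilde O(D^{-1/2})$ of $\mathbf m(t')$ in each coordinate. Let $\mathsf k$ bound $\|\kappa\|_1$ for this sample and for those accepted since $t'$. Put

$$Q(\mathbf y)=\sum_j\psi''(z_j,m_j(t'))y_j^2,\quad Q_0=Q(\mathbf m(t')),\quad e=\tilde O\big(\|\psi\|_{C^3}(1+\mathsf k)D^{-1/2}\big).$$

By Eq. (2.2) and the Hoeffding bounds, each of these increments $\xi=\zeta+\kappa$ has $Q(\xi)=Q_0\sigma^2+O(e)$. Its cross terms with $\mathbf m-\mathbf p_k$, and with the other such increments of its iteration, are $O(e)$.

For two leaders, consider the discrepancy $Q(\mathbf p-\mathbf p')-Q_0|v(\mathbf p)-v(\mathbf p')|^2$. By Eq. (A.7), its modulus for a new pair is at most $\frac59$ of the previous maximum plus $O(e)$. All pairs are renewed in each round, so by the present iteration the discrepancies are $O(e)$. Taylor's formula at $\mathbf m$ and Eq. (A.7) give

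$$\Psi(\mathbf x)-\bar\Psi=X_\psi+\langle\nabla\Psi(\mathbf m),\kappa\rangle+\tfrac12hD\,\mu_{\mathbf m}(x^2\psi'')+O(e).\tag{A.8}$$

The term with $\kappa$ is $O(e)$ if $\psi'$ vanishes at the bounds, and it is non-positive if $\psi=\phi$. It remains to bound $\mathsf k$.

*Part (3), clipping.* By Eq. (A.1), every sample after $t_0$ has $f(\mathbf x)\le\bar f-c\|\kappa\|_1+\tilde O(1)$. Suppose that one with $\|\kappa\|_1>D^{1/4}$ is accepted. From then on, the best leader lies $cD^{1/4}$ below the worst parent of that sample. All samples of later iterations then lie $cD^{1/4}/4$ below that parent, and so does $f_3$ after the next complete round. This can happen in only $O(D^{3/4})$ rounds.

Hence, apart from $\tilde O(D^{3/4})$ exceptional rounds, all accepted samples have $\mathsf k\le D^{1/4}$ and $h\ge\sigma^2/4\ge2/D$.

Take $\psi=\cos n\vartheta$ with $D^{1/40}\le n\le D^{1/20}$, and put $\lambda=n\pi/\ln(u/l)$ and $Y(\mathbf x)=\mu_{\mathbf x}(\psi)$. Since $x^2\psi''=-\lambda^2\psi+O(n)$, outside the exceptional rounds Eq. (A.8) reads

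$$Y(\mathbf x)=(1-\lambda^2h/2)\,\bar Y+\tilde O(n/D).$$

Consider the excess of $\max_k|Y(\mathbf p_k)|$ over a suitable level $\tilde O(1/n)$. In such a round it does not increase, and by the end it is multiplied by at most $1-\lambda^2/D$. By Eq. (A.6) and lemma 1, the exceptional rounds add only $\tilde O(n^2D^{-1/4})=\tilde O(1/n)$ in total. Thus $|Y(\mathbf p_k)|=\tilde O(1/n)$ after $D^{0.96}$ rounds.

Now integrate the Fejér kernel of order $\lfloor D^{1/20}\rfloor$, evaluated at $\vartheta$ and at $\pi-\vartheta$, against $\mu_{\mathbf p_k}$. Both integrals are $O(D^{1/40})$. The kernel is non-negative, and it is at least $cD^{1/20}$ on $[0,D^{-1/20}]$. So only $O(D^{39/40})$ coordinates lie within $cD^{-1/20}$ of a bound.

At late iterations, therefore, $\mathsf k=\tilde O(D^{19/40})$, and $e=o(1)$ for $\phi$ and for the test functions. This gives Eq. (4.4). The same expansion for $\psi=\phi$, with the conditional mean in place of the present sample, gives Eq. (4.5). □

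### Proof of lemma 6

Otherwise epoch 0 is admissible and contains a stagnant iteration $t_*$. By lemma 4 it is not early. By lemma 5(1), at least $2D^{0.97}-1$ rounds precede it.

Take the last epoch containing $L^2$ complete rounds before $t_*$. If it is epoch 0 or 1, put $t'=t_*$. Otherwise let $t'$ be a stagnant iteration in the epoch following it. Then $h(t')>0$. Only $O(L^3)$ rounds separate $t'$ from $t_*$, so both are late.

At $t'$, Eq. (4.5) and $M-\bar f\ge c_0\sqrt{KL}$ force $\Lambda>0$. By lemma 1, $\Lambda\ge-\tilde O(D^{-1/2})$ at $t_*$. Since $h\le\sigma^2$ and $|h|D=\tilde O(1)$, Eq. (4.5) at $t_*$ gives $c_0\sqrt{KL}\le CK+o(1)$. This is false for $K\le1.02L^{3/4}$ and large $D$. □

### Proof of lemma 7

Along a sequence $D\to\infty$, choose runs with $f(\mathbf p_1(T))>\varepsilon D$ in which all preceding conclusions hold and the empirical law of the $z_j$ tends to $\nu$. Consider the iterations from the first late one up to the first inadmissible one. By lemmas 3, 5(1) and 6, we have $\Gamma\ge\Gamma_0$ at the beginning and $\Gamma<\gamma$ at the end.

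Call a round *good* if its accepted samples are regular and it is not among the first $L^2+2$ rounds meeting any epoch. A good round lies in one epoch and has $\sigma^2/4\le h\le\sigma^2$. By lemma 2(3) and Eq. (A.6), the error bounds $e$ of lemma 1 for $\mu(\psi)$ sum to $o(1)$ over all other rounds.

*One step in a good round.* Only $O(D^{39/40})$ coordinates can be clipped. Taylor's formula and Eq. (2.2) therefore give

$$V=K\Gamma+o(1),\qquad\operatorname{Cov}(X_\psi,f(\mathbf x))=K\mu_{\mathbf m}(x^2\phi'\psi')+o(1).$$

The means $M$ of the $N$ samples of an iteration differ by $o(1)$. For coordinates that cannot be clipped, this follows from the same expansion. For the others, use the same $A_{kj},C_{kj}$ for two agents; their noises then differ by $\tilde O(1/D)$ per coordinate.

Before the first acceptance of an iteration, $f_3\ge\bar f$. After an acceptance, $f_3$ is at least the value just accepted. Induction over the $N$ samples and Eq. (4.1) give $f(\mathbf x)\ge\min\{M,\bar f\}-O(\omega)$ for each accepted sample. By Eq. (4.5), there is $\beta(\mathbf x)\in[0,\Lambda^+/\Gamma]$ with

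$$f(\mathbf x)-M=-\tfrac12\beta(\mathbf x)hD\Gamma+O(\omega).$$

Since $\omega/K\le L^{-1/8}$, Eqs. (4.1) and (4.4) yield

$$\mu_{\mathbf x}(\psi)-\overline{\mu(\psi)}=\tfrac h2\,\mu_{\mathbf m}\big(x^2\psi''-\beta(\mathbf x)x^2\phi'\psi'\big)+o(\sigma^2).\tag{A.9}$$

*Passage to the limit.* Define two clocks, initially zero, by $\tau(\mathbf x)=\bar\tau+h$ and $\Theta(\mathbf x)=\bar\Theta+\beta(\mathbf x)h$. In rounds that are not good, omit the increments. By lemma 1, each clock differs by $o(1)$ among the leaders. A good round raises $\min_k\tau(\mathbf p_k)$ by at least $c\sigma^2$. Hence the errors $o(\sigma^2)$, counted once per round, sum to $o(1)$ over any bounded range of $\tau$.

Use this minimum as the time $s$, and shift both clocks so that they end at 0. By lemma 1, $\mu_{\mathbf m}(\psi)$ and $\Theta$ are Lipschitz in $s$, up to $o(1)$. The test functions have dense span in $C(Z\times[l,u])$. A subsequence therefore converges locally uniformly to some $(\mu_s,\Theta_s)$, on a bounded interval or on $(-\infty,0]$.

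Fix $s$ and apply lemma 1 to

$$Y=\mu(\psi)-\tfrac12\mu_s(x^2\psi'')\,\tau+\tfrac12\mu_s(x^2\phi'\psi')\,\Theta.$$

By Eq. (A.9) and continuity, its limit changes by $o(\eta)$ on $[s,s+\eta]$. This is the equation in (4.6), with $\beta=d\Theta/ds\ge0$.

For any constant $\beta'>\Lambda(\mu_s)^+/\Gamma(\mu_s)$, the function $\Theta-\beta'\tau$ has non-positive increments near $s$. Its maximum over the leaders thus does not increase there. This gives the inequality in (4.6), and $\beta\le C/\gamma$. Finally, $E(\mu_s)$ is a limit of $f(\mathbf p_1)/D$, so it is non-increasing and at least $\varepsilon$. □

### Proof of lemma 8

*Entropy identity.* For fixed $z$ and in the variable $\ln x$, Eq. (4.6) is a linear Fokker–Planck equation with unit diffusion, bounded drift and reflecting ends. By even reflection and Duhamel's formula, its solution is determined by the initial measure. We use the standard regularity and two-sided Gaussian bounds for such equations [13].

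After any positive elapsed time, the conditional law has a density $\rho$. The function $g=x^2\rho$ is bounded above and below by positive constants depending only on the problem, $\sup\beta$ and the elapsed time. These bounds are uniform for elapsed times of at least 1. Also $g'$ is locally square integrable in time and space, and

$$\partial_s\rho=\tfrac12(g'+\beta\phi'g)'$$

holds weakly, with zero flux at the bounds. Put

$$H=\iint\rho\ln g\,dx\,d\nu,\quad I=\iint\frac{(g'+\beta\phi'g)^2}g\,dx\,d\nu,\quad b=\int[g\phi']_l^u\,d\nu.$$

Integration by parts gives, for almost all $s$,

$$\dot H+\beta\dot E=-\tfrac12I,\qquad\dot E=\tfrac12(\Lambda-\beta\Gamma-b).$$

Since $\Gamma>0$ by (A1), the inequality in (4.6) implies $\beta(\Lambda-\beta\Gamma)\ge0$. Therefore

$$\dot H\le-\tfrac12(I-\beta b).\tag{A.10}$$

*Large $\beta$.* Fix $z$ and put $w=\sqrt g\,e^{\beta\phi/2}$. The inner integral in $I$ is $I_z=4\int w'^2e^{-\beta\phi}dx$. Let $I_z[x,y]$ be its part between $x$ and $y$. By Cauchy–Schwarz,

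$$g(x)\le e^{-\beta\phi(x)}\Big(2w(y)^2+\tfrac12I_z[x,y]\int_{[x,y]}e^{\beta\phi}\Big).\tag{A.11}$$

Let $x^*$ be a zero of $\phi_z$. Some $y$ within $1/\beta$ of $x^*$ has $g(y)\le C\beta$. So Eq. (A.11) gives $w(x^*)^2\le C\beta(1+I_z)$.

Below, $o(1)$ refers to $\beta\to\infty$. By (A2) and compactness,

$$\beta|\phi'(l)|\int_l^{x^*}e^{\beta(\phi-\phi(l))}dx\le1+o(1)$$

uniformly in $(z,x^*)$, and likewise at $u$. Apply Eq. (A.11) with $y=x^*$ at both bounds, and note that the two intervals do not overlap. For large $\beta$ this gives

$$\beta b\le\tfrac34I+C\beta^2e^{-\beta W}.$$

Next multiply Eq. (A.11), with $y=x^*$, by $\phi(x)/x^2$ and integrate. Since $\beta\phi e^{-\beta\phi}$ tends to 0 boundedly,

$$E\le o(1)+CIe^{\beta d^*}.$$

As $d^*<W$, there is $B=B(\varepsilon)$ such that $\beta\ge B$ and $E\ge\varepsilon$ imply

$$I\ge c\varepsilon e^{-\beta d^*},\qquad\beta b\le\tfrac78I.\tag{A.12}$$

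*A Lyapunov function.* Put $\mathcal H=H+BE$, and recall that $\dot E\le0$. For $\beta\ge B$, Eqs. (A.10) and (A.12) give $\dot{\mathcal H}\le-I/16$. For $\beta\le B$, we have $\dot{\mathcal H}\le\dot H+\beta\dot E=-I/2$. So $\mathcal H$ never increases.

For $\beta\le B$, Eq. (A.11) at a point $y$ with $g(y)\le C$ gives $\sup g\le C_B(1+I_z)$. Hence $H\le\ln C_B+I$. Put $H_1=\ln C_B+1+B\max\phi$. Whenever $\mathcal H\ge H_1$, it decreases at a rate of at least

$$\tfrac1{16}\min\{1,c\varepsilon e^{-d^*\sup\beta}\}>0.$$

If the curve is defined on $(-\infty,0]$, then $\mathcal H$ is bounded by the density bounds. It follows that $\mathcal H(0)\le H_1$.

Suppose instead that it starts at $-s_*$ with $\Gamma\ge\Gamma_0$. As long as $\Gamma\ge\Gamma_0/2$, we have $\beta\le C/\Gamma_0$, so the diffusion moves by $O(\sqrt s)$ in mean over a short time $s$. Thus $\Gamma\ge\Gamma_0/2$ for a time $s_0>0$ depending only on the problem. If $s_*\le s_0$, then $\Gamma(\mu_0)\ge\Gamma_0/2$. Otherwise the density bound at time $-s_*+s_0$ gives $\mathcal H(0)\le H_2$, where $H_2$ depends only on the problem and on $\varepsilon$.

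Finally, $H$ is the relative entropy with respect to the finite measure $\nu\otimes x^{-2}dx$. The set $\{H\le\max(H_1,H_2)\}$ is therefore weakly compact. On it $\Gamma$ is continuous, and positive by (A1). Any positive $\gamma$ smaller than both its minimum there and $\Gamma_0/2$ has the required property. □

## Reference

[1] S. Mirjalili, S. M. Mirjalili, A. Lewis, Grey wolf optimizer, Advances in Engineering Software, 69 (2014) 46-61.

[2] J. Kudela, The evolutionary computation methods no one should use, arXiv:2301.01984, 2023.

[3] H. Wang, L. Shi, A theoretical framework and some promising findings of grey wolf optimizer, part II: global convergence analysis, arXiv preprint, 2022.

[4] F. J. Solis, R. J. B. Wets, Minimization by random search techniques, Mathematics of Operations Research, 6.1 (1981) 19-30.

[5] A. Omeradzic, H.-G. Beyer, Convergence properties of the $(\mu/\mu_I,\lambda)$-ES on the Rastrigin function, Foundations of Genetic Algorithms (FOGA), 2023.

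[6] L. Schönenberger, H.-G. Beyer, On a population sizing model for evolution strategies optimizing the highly multimodal Rastrigin function, Genetic and Evolutionary Computation Conference (GECCO), 2023.

[7] S. Whitelam, Why can genetic algorithms work in high-dimensional search spaces?, arXiv:2606.30619, 2026.

[8] L. L. Bonilla, F. G. Padilla, F. Ritort, Aging in the linear harmonic oscillator, arXiv:cond-mat/9706303, 1997.

[9] B. Jourdain, T. Lelièvre, B. Miasojedow, Optimal scaling for the transient phase of the random walk Metropolis algorithm: the mean-field limit, Annals of Applied Probability, 25.4 (2015) 2263-2300.

[10] B. Hajek, Cooling schedules for optimal annealing, Mathematics of Operations Research, 13.2 (1988) 311-329.

[11] L. Miclo, Recuit simulé sur $\mathbb R^n$. Étude de l'évolution de l'énergie libre, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 28.2 (1992) 235-266.

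[12] W. Feller, Generalization of a probability limit theorem of Cramér, Transactions of the American Mathematical Society, 54 (1943) 361-372.

[13] D. G. Aronson, Non-negative solutions of linear parabolic equations, Annali della Scuola Normale Superiore di Pisa, 22 (1968) 607-694.
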